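# The label complexity of regret preferences over random segments in deterministic tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Knox et al. (2022) proved that the regret preference model is identifiable: an infinite, exhaustive dataset determines the optimal policies, at any segment length, with discounting, and even when labels are noiseless. We ask how much of this survives with finitely many segments whose start states and actions are uniformly random. We work with deterministic tasks that have $S$ states, rewards in $[0,1]$, and effective horizon $H$.

For each fixed $\varepsilon<1/2$, we construct discounted two-action tasks with $H=S^2$ in which finding a policy within $\varepsilon H$ of optimal takes $S^{1/(2\varepsilon)-1-o(1)}$ noiseless labels, at every segment length of at least $(\log_2 S)/\varepsilon$. Only one bit of the reward function is unknown. For $\varepsilon\le1/4$ the exponent is tight up to a constant factor: $H^2S^{O(1/\varepsilon)}$ labels suffice in every deterministic two-action task with $H\ge\lceil 8\log_2 S/\varepsilon\rceil$.

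Polynomially many labels suffice, at every segment length, in two neighboring cases: noiseless labels in undiscounted tasks that end within $H$ steps, and Boltzmann labels at unit temperature. Under discounting, the regret model therefore needs noise for efficient worst-case learning from random segments, although it does not need noise for identifiability.

## 1 Introduction

Learning from human preferences requires a model of how people compare trajectory segments. The usual model scores a segment by its **partial return**, the reward collected along it (Christiano et al., 2017). Knox et al. (2022) proposed scoring it by its **regret**, the value that its decisions give up. Their model underlies later methods that learn advantages or policies directly (Knox et al., 2023; Hejna et al., 2024).

Their theoretical case rests on noise. Boltzmann noise reveals the size of a difference in return, and without noise partial return can fail to determine the optimal policies (Skalse et al., 2022; Knox et al., 2022). Regret determines them from the ordering of segments alone. In their Appendix C, Knox et al. count this independence from noise as an advantage and suggest that it may explain the model's sample efficiency. Their Theorem 3.1, however, assumes infinite and exhaustive data. The natural improvement would be a polynomial bound for the data used in their synthetic experiments, where start states and actions are uniformly random. We show that this improvement is impossible, and we determine what holds in its place for deterministic tasks.

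Existing finite-sample results do not settle the question. Zhu et al. (2023) and Zhan et al. (2023) analyze noisy comparisons of single actions, which correspond to regret with segments of length one. For whole trajectories scored by return, the guarantee of Zhan et al. scales with the inverse slope of the link function over the full range of returns. That factor is exponential in $H$ for Boltzmann labels and infinite for noiseless ones. They also show that per-step coverage is insufficient for return-based preferences, using sampling distributions chosen for the purpose. Du et al. (2025) prove a lower bound exponential in segment length for binary ratings of individual segments, caused by saturation of the sigmoid. Marklund and Van Roy (2024) and Assmus et al. (2026) discuss segment length under bootstrapped-return models. We know of no earlier bounds on the label complexity of regret preferences over long segments.

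Our contributions, all for deterministic tasks and uniformly random segments, are the following.

1. With discounting, long segments and a long horizon, noiseless regret preferences can require $S^{\Omega(1/\varepsilon)}$ labels. No bound is polynomial in $S$, $H$, $1/\varepsilon$ and the segment length (Section 3).
2. For a fixed number of actions, and horizons at least of order $(\log S)/\varepsilon$, an elimination algorithm matches this exponent up to a constant factor (Section 4).
3. In undiscounted tasks of bounded length, polynomially many noiseless labels suffice at every segment length (Section 5.1).
4. With Boltzmann labels at temperature $\tau\le1$, cross-entropy minimization needs only $e^{O(1/\tau)}$ times a polynomial number of labels. Under discounting, the exponential dependence on $1/\tau$ is necessary (Section 5.2).

## 2 Learning from regret preferences over random segments

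A task is a deterministic MDP with $S\ge2$ states, $A\ge2$ actions, and rewards in $[0,1]$. In a *discounted* task, $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. In an *undiscounted* task, $\gamma=1$ and every trajectory reaches a zero-reward absorbing state within $H\ge1$ steps. In both cases, returns lie in $[0,H]$ and $(1-\gamma)H\le1$.

**Regret.** An *edge* is a state-action pair $e=(s,a)$, and $T(e)$ is its next state. Its regret is $x(e)=V^*(s)-Q^*(s,a)\ge0$. An edge is *optimal* if $x(e)=0$, and every state has an optimal edge. A path $p=e_0\cdots e_{j-1}$ from $s_0$ to $s_j$ has regret

$$x(p)=\sum_{t<j}\gamma^t x(e_t)=V^*(s_0)-\Big(\sum_{t<j}\gamma^t r(e_t)+\gamma^jV^*(s_j)\Big)\in[0,H]. \tag{1}$$

This is the definition used in Theorem 3.1 of Knox et al. (2022). Letting $j\to\infty$ gives the performance difference identity (Kakade and Langford, 2002):

$$V^*(s)-V^\pi(s)=\mathbb E_\pi\sum_{t\ge0}\gamma^t x(e_t). \tag{2}$$

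For $\varepsilon\in(0,1]$, a policy is *$\varepsilon$-optimal* at $s$ if this difference is at most $\varepsilon H$. Policies may be randomized and history-dependent.

**Preference datasets.** A *segment* is a path of length $n$. A random segment starts at a uniformly random state, absorbing states included, and takes uniformly random actions. A dataset consists of $N$ independent pairs of independent random segments, labeled according to

$$\Pr(\sigma_1\succ\sigma_2)=\mathrm{logistic}\big((x(\sigma_2)-x(\sigma_1))/\tau\big).$$

The standard Boltzmann model has $\tau=1$. We write $\tau=0$ for *noiseless* labels, which prefer the lower regret and break ties by a fair coin.

**Definition 2.1 (Label complexity).** A learner is given the transitions, $\gamma$, $\tau$, and a dataset. We say that $N$ labels *suffice* for a class of tasks if some learner returns an $\varepsilon$-optimal policy with probability at least $3/4$ in every task of the class.

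Our upper bounds give $\varepsilon$-optimality at every state. Our lower bound asks for it at only one start state.

## 3 A lower bound

### 3.1 Noiseless regret preferences can require $S^{\Omega(1/\varepsilon)}$ labels.

Postponing a mistake of size about $H$ by one step lowers its discounted regret by about 1. A segment that postpones a large mistake is therefore preferred even if the extra step is itself a small mistake. We build a task in which almost every random segment contains one large mistake, so that the small mistakes never affect the ordering.

**Theorem 3.1 (One bit can be hidden from random segments).** Let $d,L\ge1$ be integers and let $\kappa\in(0,1/3)$. Set $D=d+L$ and $M=2^dL$, and let $H\ge3DM/\kappa$. There is a discounted two-action MDP with horizon $H$ and $S=2M+2^d-1$ states, together with two reward functions $r_0,r_1$, that has the following property. Suppose that

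$$n\ge2D,\qquad \varepsilon<\frac{(1-3\kappa)\,d}{2D}.$$

Then any learner that, under each of $r_0$ and $r_1$, is $\varepsilon$-optimal at the start state with probability at least $3/4$ needs

$$N\ge\tfrac14\min\{2^{L-1},\,e^{\kappa/\tau}\}$$

labels, where $e^{\kappa/0}=\infty$.

The proof uses Le Cam's two-point method (see Tsybakov, 2009) and corridors that random actions rarely traverse, a standard device in exploration lower bounds (e.g., Koenig and Simmons, 1993). Here, however, every edge appears in the data with frequency at least $1/(2S)$. The difficulty lies in the labels.

**Proof.** Take a complete binary tree of depth $d$, whose root is the start state. At each internal node, actions 0 and 1 lead to the two children. Each leaf is the first state of its own corridor of $L$ states. In a corridor, the action *continue* moves to the next state, or to the root from the last state. The action *exit* moves to an absorbing sink, and each corridor state has its own sink.

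```
root --(d binary choices)--> o --> o --> ... --> o --> root
                             |     |             |
                            sink  sink          sink
```

Number the corridor states $1,\dots,M$ and set $\Delta=1-3\kappa$. For $\theta\in\{0,1\}$, define $r_\theta$ as follows.

- At an internal node, action $\theta$ earns 1 and the other action earns $1-\Delta$.
- Continuing earns 1.
- Exiting from state $i$, and every action in its sink, earns $\rho_i=3Di/H\le\kappa$.

Then $V^*=H$ outside the sinks. The wrong action at an internal node has regret $\Delta$. Exiting from $i$ has regret $g_i=H-3Di$. All other edges are optimal.

*No policy is good for both reward functions.* Start at the root and consider a time $t$ with $t\bmod D<d$. The agent is either at an internal node or in a sink, so its edge has $r_0+r_1\le2-\Delta$. At all other times, $r_0+r_1\le2$. The two losses of any policy therefore sum to at least

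$$\Delta\sum_{t\bmod D<d}\gamma^t\ \ge\ \frac{\Delta dH}{D}\ >\ 2\varepsilon H.$$

The first inequality holds because the first $d$ weights of each period are its largest.

*Almost all segments are ordinary.* Call a segment *revealing* if it continues through an entire corridor, starting from that corridor's first state. Call it *ordinary* otherwise. A revealing segment must take $L$ continue actions after its first visit to the first state of any corridor. A random segment is thus revealing with probability at most $2^{-L}$.

An ordinary segment that starts in a sink has regret 0. Any other ordinary segment exits from some state $i$ after $t\le(L-1)+d+(L-1)$ steps, and the exit occurs within the segment because $n\ge2D$. Call $(i,t)$ its *type*.

*The order of ordinary segments does not depend on $\theta$.* Read the $t$ steps backward from the exit. They consist of continue actions in the corridor of $i$, then the unique tree path to that corridor, then continue actions in some corridor, with the list cut off after $t$ steps. The segment's regret is therefore a function $f_\theta(i,t)$ of its type. It satisfies

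$$f_\theta(i,0)=g_i,\qquad f_\theta(i,t+1)=\xi+\gamma f_\theta(i,t),$$

where $\xi\in\{0,\Delta\}$ is the regret of the added first step.

We claim that $g_i-t\le f_\theta(i,t)\le g_i$. This holds at $t=0$. If it holds at $t$, then $(1-2\kappa)H\le f_\theta(i,t)\le H$, since $g_i\ge(1-\kappa)H$ and $t\le2D\le\kappa H$. Hence

$$f_\theta(i,t)-f_\theta(i,t+1)=\frac{f_\theta(i,t)}{H}-\xi\in[\kappa,1], \tag{3}$$

which proves the claim at $t+1$.

For both values of $\theta$, then, $f_\theta(i,\cdot)$ falls by at least $\kappa$ per step and stays in $[g_i-2D,g_i]$. These intervals are at distance at least $D$ from each other and from 0. So $r_0$ and $r_1$ order the ordinary segments identically, with the same ties, and unequal regrets differ by at least $\kappa$.

*The datasets are close.* Segment pairs have the same distribution under $r_0$ and $r_1$. On a pair of ordinary segments, the two label probabilities differ by at most $e^{-\kappa/\tau}$. The total variation distance between the two datasets is therefore at most $N(2^{1-L}+e^{-\kappa/\tau})$. The two sets of $\varepsilon$-optimal policies are disjoint, so a successful learner requires this distance to be at least $1/2$. ∎

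**Corollary 3.2 (There is no polynomial bound).** Consider noiseless labels in discounted two-action tasks.

(a) Fix $\varepsilon\in(0,1/2)$. For infinitely many $S$, every $H\ge S^2$, and every $n\ge(\log_2S)/\varepsilon$, the worst case requires $S^{1/(2\varepsilon)-1-o(1)}$ labels.

(b) For every $L\ge1$, the parameters $S=4L+1$, $H=36L(L+1)$, $n\ge2L+2$ and $\varepsilon<1/(4L+4)$ require $2^{L-3}$ labels in the worst case.

**Proof.** For (a), let $d\to\infty$, take $\kappa=1/d$, and take the largest $L$ with $d+L<(d-3)/(2\varepsilon)$. Then $L=(1/(2\varepsilon)-1)d-O(1)$ and $S=2^{d+O(\log d)}$. Also $2D<d/\varepsilon\le(\log_2S)/\varepsilon$, and $3DM/\kappa=O(Sd^2)\le S^2$ for large $d$. For (b), take $d=1$ and $\kappa=1/6$. ∎

For example, the exponent in (a) is 4 at $\varepsilon=0.1$ and 49 at $\varepsilon=0.01$.

### 3.2 Discussion of the hard tasks

**Partial return can be much more informative.** Suppose that $\kappa\le1/4$ and $n\le M$. Number the corridor states so that 1 and 2 are sibling leaves. With probability at least $1/(16S^2)$, both segments of a pair start at the parent of these leaves, take different actions, and exit at once. Their first rewards differ by $\Delta$. The rest of their partial returns differ by less than $3Dn/H\le\kappa\le\Delta$. A noiseless partial return label on this pair therefore reveals $\theta$, and $O(S^2)$ labels suffice for these two tasks. Thus neither noiseless model is uniformly more informative than the other.

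**With shared start states, noise is no remedy.** Suppose instead that both segments of each pair start at the same random state. Two ordinary segments with the same start and the same exit state have values of $t$ that agree modulo $D$. By (3), unequal regrets now differ by at least $\kappa D$. The same proof gives $N\ge\frac14\min\{2^{L-1},e^{\kappa D/\tau}\}$. For fixed $\kappa$, this is exponential in $L$ even at $\tau=1$. The polynomial bound of Section 5.2 therefore depends on comparing segments with different start states.

## 4 A matching upper bound

The hard tasks hide about $\log_2S$ decisions in each stretch of about $(\log_2S)/(2\varepsilon)$ steps. We now show that no deterministic task hides decisions much more densely. Labels are noiseless throughout this section. Define

$$\Lambda=\frac{\ln S}{\ln(A/(A-1))},\qquad k=\lceil8\Lambda/\varepsilon\rceil.$$

Then $\log_2S\le\Lambda\le A\ln S$, with $\Lambda=\log_2S$ when $A=2$.

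**Theorem 4.1 (The exponent $1/\varepsilon$ is attainable).** In discounted tasks with $H\ge k$, at every segment length,

$$H^2\,S^{O((A\log A)/\varepsilon)}$$

noiseless labels suffice. For $H<k$, the bound holds with an additional factor $\ln(3/\varepsilon)$ in the exponent.

Together with Corollary 3.2(a), this gives a worst-case label complexity of $S^{\Theta(1/\varepsilon)}$ for two actions, fixed $\varepsilon\le1/4$, $H=S^2$, and $n\ge(\log_2S)/\varepsilon$, along the values of $S$ in that corollary.

**Comparison statistics.** For sets of segments $U$ and $U'$, let

$$b(U,U')=\mathbb E\big[\operatorname{sign}(x(\sigma_1)-x(\sigma_2))\ \big|\ \sigma_1\in U,\ \sigma_2\in U'\big].$$

This is the conditional mean of the label, coded as $+1$ when $\sigma_2$ is preferred and $-1$ otherwise. Suppose that each of $m$ events $U\times U'$ has probability at least $p$. By the Chernoff and Hoeffding bounds, $O(\log(2m)/(p\beta^2))$ labels give estimates $\hat b$ that are all within $\beta$ of $b$ with probability at least $7/8$.

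We use the following elementary collision bound. Alon and Yuster (1995) study related inequalities.

**Lemma 4.2 (Independent copies are often close).** Let $X,X'$ be independent and identically distributed in $[0,H]$, and let $\varphi(t)=\mathbb E\operatorname{sign}(t+X-X')$. Then $\varphi$ is nondecreasing, $\varphi(0)=0$, and for $t\ge0$,

$$\varphi(t)=\Pr(-t<X-X'\le t)\ge\frac{t}{H+t}.$$

**Proof.** Monotonicity is immediate, and the identity follows from the symmetry of $X-X'$. For $t>0$, cover $[0,H]$ by at most $H/t+1$ half-open intervals of length $t$. By Cauchy–Schwarz, $X$ and $X'$ fall in the same interval with probability at least $1/(H/t+1)$. ∎

### 4.1 Shifted segments expose large mistakes.

**Lemma 4.3 (Screening).** Let $\eta\in(0,1]$. In any task, at any segment length, $O(S^4A^2H^2\eta^{-2}\log(SA))$ noiseless labels yield a set of edges $K_0$ such that, with probability at least $7/8$:

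- $K_0$ contains every optimal edge;
- every $e\in K_0$ has $x(e)<(1-\gamma)H+\eta$.

**Proof.** Fix an edge $e$. Consider each state $u$ at which a random path of length $n-1$ from $T(e)$ ends with probability at least $1/S$. At least one such state exists. Let $C$ be the set of paths of length $n-1$ from $T(e)$ to $u$. For each edge $o$ out of $u$, define

$$U=\{ec:c\in C\},\qquad U'=\{c'o:c'\in C\}.$$

The event $U\times U'$ has probability at least $1/(S^4A^2)$. Given this event, $c$ and $c'$ are independent and identically distributed, and

$$x(\sigma_1)-x(\sigma_2)=x(e)+\gamma x(c)-x(c')-\gamma^{n-1}x(o).$$

If $e$ is optimal, this is at most $x(c)-x(c')$, so $b(U,U')\le0$. If $x(e)\ge(1-\gamma)H+\eta$ and $o$ is optimal, it is at least $\eta+x(c)-x(c')$. In that case Lemma 4.2 gives $b(U,U')\ge\beta$, where $\beta=\eta/(H+\eta)$.

There are at most $S^2A^2$ such statistics. Estimate all of them within $\beta/3$, and discard $e$ if any of its estimates exceeds $\beta/2$. ∎

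### 4.2 Merging paths make the remaining mistakes rare.

With discounting, screening can leave edges of regret about 1, and Theorem 3.1 shows that removing all of them can be exponentially costly. We aim for less. We delete edges until the end state of a surviving path of length $k$ nearly determines its whole sequence of regrets. There are only $S$ end states, so a random surviving path cannot contain many mistakes.

**Proof of Theorem 4.1.** First assume that $n\ge k$ and $H\ge k$. Apply Lemma 4.3 with $\eta=1$, so that every edge of $K_0$ has regret below 2.

*Paths with a common end.* For a path $p$ of length $j$, let $y(p)=\gamma^{-j}x(p)$. If $p=eq$, then

$$y(p)=\gamma^{-j}x(e)+y(q). \tag{4}$$

Let $\varphi_{s,m}$ be the function of Lemma 4.2 when $X$ is the regret of a random path of length $m$ from $s$. For paths $p,p'$ of length $j\le k$ that both end at $s$, write $b(p,p')$ for the statistic comparing segments that begin with $p$ against segments that begin with $p'$. The two continuations are independent and identically distributed, so

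$$b(p,p')=\varphi_{s,n-j}\big(y(p)-y(p')\big).$$

Extend two random paths by one step each. Whatever the paths are, with probability at least $A^{-2}$ both new edges are optimal and neither regret changes. The identity in Lemma 4.2 then gives

$$\varphi_{s,m}(t)\le A^2\varphi_{s,m+1}(t)\qquad(t\ge0). \tag{5}$$

*The algorithm.* Set $\beta_j=\frac{\varepsilon}{48H}(3A^2)^{j-k}$ for $1\le j\le k$. Estimate all the statistics $b(p,p')$ within $\beta_1$. There are at most $kS^2A^{2k}$ of them, and each conditioning event has probability at least $S^{-2}A^{-2k}$. Since $S\le2^k$ and $1/\varepsilon\le k$, this step and the screening together use $H^2A^{O(k)}$ labels, which is the claimed bound. Both succeed with probability at least $3/4$. Assume from now on that they do.

For $j=1,\dots,k$, form $K_j$ from $K_{j-1}$ as follows. Consider every ordered pair $p,p'$ of length-$j$ paths in $K_{j-1}$ with a common end, and delete the first edge of $p$ if $\hat b(p,p')>2\beta_j$. Return the policy $\pi$ that chooses uniformly among the edges of $K_k$ at each state.

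*No optimal edge is deleted.* By the deletion rule, any two length-$j$ paths in $K_j$ with common end $s$ satisfy

$$\varphi_{s,n-j}\big(|y(p)-y(p')|\big)\le3\beta_j. \tag{6}$$

Suppose that round $j$ compares $p=eq$ with $p'=e'q'$, where $e$ is optimal. By (4), $y(p)-y(p')\le t$, where $t=|y(q)-y(q')|$. If $j=1$, then $t=0$ and $b(p,p')\le0$. If $j\ge2$, then $q$ and $q'$ are paths in $K_{j-1}$ with a common end $s$. By (5) and (6),

$$b(p,p')\le\varphi_{s,n-j}(t)\le A^2\varphi_{s,n-j+1}(t)\le3A^2\beta_{j-1}=\beta_j.$$

In either case $\hat b(p,p')\le2\beta_j$, so $e$ survives. In particular, $\pi$ is well defined and takes an optimal edge with probability at least $1/A$ at every state.

*The end state nearly determines the regrets.* The right side of (6) is at most $\varepsilon/(16H)$. By Lemma 4.2, the paths in (6) therefore satisfy $|y(p)-y(p')|\le\varepsilon/8$. Now take two length-$k$ paths in $K_k$ with a common end, and apply this bound to their suffixes of every length. By (4), the regrets of their edges differ by at most $\varepsilon/4$ at every position.

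For each state $s$ at which such a path ends, fix one of them. Let $J_s$ be the set of positions at which its edge has regret above $\varepsilon/4$. Every length-$k$ path in $K_k$ that ends at $s$ then has suboptimal edges at all positions in $J_s$, and edges of regret at most $\varepsilon/2$ at all other positions.

*Mistakes are rare.* Run $\pi$ for $k$ steps from any state, and let $\mu$ be the distribution of the end state. Ending at $s$ requires a suboptimal edge at every position in the fixed set $J_s$. Hence $\mu(s)\le(1-1/A)^{|J_s|}$, and

$$\sum_s\mu(s)|J_s|\ \le\ \frac{\sum_s\mu(s)\ln(1/\mu(s))}{\ln(A/(A-1))}\ \le\ \Lambda.$$

Each block of $k$ steps thus contains, in expectation, at most $\Lambda$ edges of regret above $\varepsilon/2$. Each of those has regret below 2. Since $k\le H$, we have $1-\gamma^k\ge k/(2H)$. By (2), at every state,

$$V^*-V^\pi\ \le\ \frac{\varepsilon H}{2}+\frac{2\Lambda}{1-\gamma^k}\ \le\ \frac{\varepsilon H}2+\frac{4\Lambda H}{k}\ \le\ \varepsilon H.$$

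*Short segments or short horizons.* In the remaining cases, let $m=\min\{n,\lceil H\ln(3/\varepsilon)\rceil\}$. With $O(S^2A^{2m}\log(SA^m))$ labels, with probability at least $3/4$, every two length-$m$ paths from a common state occur as the prefixes of some labeled pair. One such label per pair of paths defines a tournament on the paths from each state. If $p$ beats $p'$, then $x(p)\le x(p')+\gamma^mH$, and the last term can be dropped when $m=n$.

In any tournament, a vertex with the most wins reaches every other vertex in at most two steps (Landau, 1953). Choose such a path $p$ at each state, and note that some path from that state has regret 0. If $m=n$, then $x(p)=0$, so taking the first edge of $p$ at each state is optimal. Otherwise $x(p)\le2\gamma^mH$, and following $p$ and then acting arbitrarily loses at most $3\gamma^mH\le\varepsilon H$.

This uses $A^{O(k)}$ labels if $n<k$, and $A^{O(k\ln(3/\varepsilon))}$ labels if $H<k$. ∎

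## 5 When polynomially many labels suffice

### 5.1 Without discounting, noise is unnecessary.

**Theorem 5.1 (Undiscounted regret is efficiently learnable).** In undiscounted tasks, at every segment length, $O(S^4A^2H^2\varepsilon^{-2}\log(SA))$ noiseless labels suffice.

**Proof.** Apply Lemma 4.3 with $\eta=\varepsilon$. Since $\gamma=1$, every edge of $K_0$ has regret below $\varepsilon$. An episode has at most $H$ steps before absorption, so by (2) every policy that stays in $K_0$ is $\varepsilon$-optimal. ∎

The identifiability proof of Knox et al. reads the optimal policies off the fully optimal segments, which can be exponentially rare. Theorem 5.1 does not need to observe them.

### 5.2 With Boltzmann noise, discounting is harmless.

Here the learner is the exact cross-entropy minimizer of Knox et al. It minimizes over all reward functions allowed in Section 2, using the true $\gamma$ and $\tau$, and returns an optimal policy for the result.

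**Theorem 5.2 (Noisy regret is efficiently learnable).** Let $\tau\in(0,1]$. In any task, at every segment length, $\mathrm{poly}(S,A,H,1/\varepsilon)\,e^{O(1/\tau)}$ labels suffice for this learner.

Regrets range over $[0,H]$, yet the exponent does not involve $H$. The dependence on $\tau$ is necessary for every learner. Indeed, Theorem 3.1 with $d=1$, $\kappa=1/6$ and $L=\lceil1/\tau\rceil$ requires $e^{\Omega(1/\tau)}$ labels as $\tau\to0$, while $S$, $H$ and $1/\varepsilon$ are polynomial in $1/\tau$.

**Proof.** Let $\hat x$ denote regret under a candidate reward function. Call the candidate *bad* if some edge $e$ has $\hat x(e)=0$ and $x(e)>\varepsilon$. By (2), the optimal policies of any other candidate are $\varepsilon$-optimal. We show that every bad candidate has noticeable excess loss.

For a pair of segments, let $\alpha$ and $\hat\alpha$ be the regret of the first minus the regret of the second, under $x$ and $\hat x$ respectively. We will find an event of inverse-polynomial probability on which

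$$\alpha\ge-2,\qquad\hat\alpha\le2,\qquad\alpha-\hat\alpha\ge\varepsilon/4. \tag{7}$$

If $n=1$, pair $e$ with any $x$-optimal edge. This event has probability $(SA)^{-2}$. Now suppose that $n\ge2$.

*Three shifted segments.* Let $e'$ be an $x$-optimal edge out of $T(e)$. Group the paths $c$ of length $n-2$ from $T(e')$ by their end state and by the integers $\lfloor16x(c)/\varepsilon\rfloor$ and $\lfloor16\hat x(c)/\varepsilon\rfloor$. Under random actions, some group $C$ has probability at least $q=\varepsilon^2/(289SH^2)$. Let $o$ be an $x$-optimal edge out of its end state, and let $o'$ be an $\hat x$-optimal edge out of $T(o)$. Fix $c\in C$ and define

$$p_0=e\,e'\,c,\qquad p_1=e'\,c\,o,\qquad p_2=c\,o\,o'.$$

Write $z=x-\hat x$. When we expand the sums in (1), the terms involving $c$ cancel:

$$\big(z(p_0)-z(p_1)\big)+\gamma\big(z(p_2)-z(p_1)\big)=z(e)-z(e')-\gamma^nz(o)+\gamma^nz(o').$$

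The right side exceeds $\varepsilon$, because $z(e)>\varepsilon$, $z(e')\le0$, $z(o)\le0$ and $z(o')\ge0$. So one of the pairs $(p_0,p_1)$ and $(p_2,p_1)$ has $\alpha-\hat\alpha\ge\varepsilon/2$.

For the pair $(p_0,p_1)$,

$$\alpha=x(e)-\gamma(1-\gamma)x(c)\ge-1,\qquad \hat\alpha=-(1-\gamma)\hat x(e'c)-\gamma^{n-1}\hat x(o)\le0.$$

For the pair $(p_2,p_1)$,

$$\alpha=(1-\gamma)x(c)+\gamma^{n-1}x(o')\ge0,\qquad\hat\alpha=(1-\gamma)\hat x(co)-\hat x(e')\le1.$$

In the chosen pair, replace the two occurrences of $c$ by arbitrary members of $C$. This moves each of $\alpha$ and $\hat\alpha$ by at most $\varepsilon/8$. Hence (7) holds on an event of probability at least $(q/(SA^2))^2$.

*Excess loss.* Under (7), the interval $[\hat\alpha,\alpha]$ contains a subinterval of $[-3,3]$ of length $\varepsilon/4$. On $[-3,3]$, the function $\mathrm{logistic}(t/\tau)$ has slope at least $e^{-3/\tau}/4$. The true and predicted label probabilities therefore differ by at least $\varepsilon e^{-3/\tau}/16$. By Pinsker's inequality, the expected loss of a bad candidate exceeds that of the true reward function by at least

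$$g=2\Big(\frac{\varepsilon e^{-3/\tau}}{16}\cdot\frac{q}{SA^2}\Big)^2.$$

*Uniform convergence.* The loss of one label lies in $[0,1+H/\tau]$. By (1), changing every reward by at most $\zeta$ changes each segment's regret by at most $2H\zeta$, and so changes the loss by at most $4H\zeta/\tau$. Apply Hoeffding's inequality, with accuracy $g/8$, on a grid of reward functions with mesh $g\tau/(32H)$. For

$$N=O\Big(\frac{SAH^2}{\tau^2g^2}\log\frac{H}{g\tau}\Big),$$

with probability at least $3/4$ every candidate's mean empirical loss is within $3g/8$ of its expectation. On this event, no bad candidate minimizes the empirical loss. ∎

## 6 Conclusion

The identifiability theorem for regret treats noisy and noiseless labels alike, and it allows any discount factor and segment length. With finitely many random segments, these cases separate. In deterministic tasks, polynomially many labels suffice without discounting or with unit-temperature noise. With discounting, noiseless labels, long segments and a long polynomial horizon, the worst-case cost for two actions is $S^{\Theta(1/\varepsilon)}$. In that setting, a more consistent annotator can be exponentially less useful than a noisy one.

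## Appendix A Limitations

The lower bound concerns passively sampled long segments. A learner that chooses its own queries, or uses segments of constant length, avoids it. It therefore does not conflict with the main experiments of Knox et al., which use segments of length three.

The upper bounds assume deterministic transitions and uniformly random start states and actions. We have not optimized their polynomial factors, and Theorem 5.2 bounds labels only, not computation. The lower bound applies to any larger class of tasks, but we do not know whether stochastic transitions raise the exponent further. The exact constant in the exponent of $S^{\Theta(1/\varepsilon)}$ also remains open.
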